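\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Rate--Storage--Download Region of Weakly Secure Distributed Multi-User Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed multi-user secret sharing (DMUSS) under weak secrecy. A dealer places shares of $m$ secrets on $n$ nodes according to a given storage structure, and each user requests several secrets. Chigullapally et al.\ characterized the achievable rates when downloads are unlimited. We determine the joint region of secret rates, node sizes, and downloads of every user from every node. The result holds for every storage structure and every family of requests, in the model where each secret is decoded from its own fixed shares. The region is given by a linear program of size polynomial in the numbers of nodes, secrets and users, and it contains the earlier capacity theorem as a special case. The converse covers nonlinear protocols with correlated shares, and the region is attained by linear protocols in which nodes only forward stored symbols. At storage overhead one, the converse also holds when nodes send arbitrary user-dependent answers. Finally, for equal rates and one user per $t$-subset of secrets, we find the optimal communication complexity of the $t$-disjunct Steiner, Kautz--Singleton and sparse disjunct structures in closed form.
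\end{abstract}

\section{Introduction}
Secret sharing, introduced by Shamir \cite{Sha79} and Blakley \cite{Bla79}, splits a secret into shares so that designated sets of shares determine it and certain other sets reveal nothing about it. When the shares are kept in a distributed storage system, a scheme has two costs: the data that the nodes store and the data that the users download. For one secret with a threshold access structure, Huang et al.\ \cite{HLKB16} found the minimum download.

Soleymani and Mahdavifar \cite{SM18} introduced distributed multi-user secret sharing (DMUSS), in which many users share the storage nodes and each user has one secret. Under \emph{weak secrecy}, a user learns nothing about any single secret that it did not request. They studied storage overhead and communication complexity for secrets of one symbol, with access sets chosen by the designer. For arbitrary access sets and secret sizes, Khalesi et al.\ \cite{KMM21} found the capacity region under weak secrecy. Wu et al.\ \cite{WLK23} found it under \emph{perfect secrecy}, where the unrequested secrets are protected jointly.

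Chigullapally, Athi, Lalitha and Karamchandani \cite{CALK23} let every user request $t$ secrets. In their model, secret $j$ has a share on each node of a storage set $A_j$, and a user can access the storage sets of the secrets that it requests. Their Theorem~1 states that, for nodes of unit size, the capacity region under weak secrecy is given by
\begin{equation}\label{eq:old}
R_j\le \Big|A_j\setminus\bigcup_{k\in S}A_k\Big|\quad(|S|=t,\ j\notin S),
\qquad
\sum_{j\in T}R_j\le\Big|\bigcup_{j\in T}A_j\Big|\quad(T\subseteq[m]).
\end{equation}
They treat communication complexity separately, give bounds on it, and leave its exact value open.

None of these capacity theorems limits the download. In this paper we extend \eqref{eq:old} to an exact description of the rates that can be reached with any given node sizes and download budgets. The difficulty for $t\ge2$ is that the shares on a node may overlap. Overlap saves download for a user who needs several of them, but it also reduces the information that they carry together. The possible overlaps are described by the joint entropies of the shares, and no explicit description of all entropy vectors is known. We show that one simple pattern is always optimal: each node is cut into segments, and each share consists of a prefix of every segment.

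\textit{Notation:} We write $[n]=\{1,\ldots,n\}$. For a real vector $x$ and a set $T$ of indices, $x(T)=\sum_{j\in T}x_j$. For random variables $Y_1,\ldots,Y_n$, we write $Y_U=(Y_i)_{i\in U}$ and $Y_{-i}=Y_{[n]\setminus\{i\}}$. Logarithms are binary.

\subsection{Our Contributions}
All results concern weak secrecy and allow secrets to be split into many symbols. Unless stated otherwise, each secret is decoded from its own shares, which do not depend on the user.
\begin{itemize}
\item We show that every protocol, linear or not, yields a solution of an explicit system of inequalities, which we call a \emph{layout}. From every layout we build a linear protocol with zero error, zero leakage and no computation at the nodes (Section~\ref{sec:dssp}).
\item This characterizes the region of rates, node sizes and downloads for every storage structure and every family of requests. Removing the download limits gives \eqref{eq:old} (Section~\ref{sec:capacity}, Theorem~\ref{thm:main} and Corollary~\ref{cor:old}).
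\item At storage overhead one, we show that the region does not grow if users may decode from arbitrary answers of the nodes in place of fixed shares (Section~\ref{sec:capacity}, Theorem~\ref{thm:free}).
\item The optimal communication complexity of a given storage structure is therefore the value of a linear program. For equal rates and one user per $t$-subset, we solve this program for a class of regular structures. The class includes the $t$-disjunct Steiner, Kautz--Singleton and sparse disjunct structures of \cite{CALK23} (Section~\ref{sec:cc}, Theorem~\ref{thm:regular}, and Section~\ref{sec:compare}).
\end{itemize}
We do not determine which storage structure is best for given $n$, $m$ and $t$, apart from the asymptotic statement in Remark~\ref{rem:asym}.

\section{System Model}
\subsection{System Model}
The system has a dealer, $n$ storage nodes and $m$ secrets.
\begin{itemize}
\item The secrets $W_1,\ldots,W_m$ are independent, and each is uniform on a finite set.
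\item Secret $j$ has a \emph{storage set} $A_j\subseteq[n]$, and these sets form the \emph{storage structure}. We put
\[
A_T\triangleq\bigcup_{j\in T}A_j,\qquad B_i\triangleq\{j\in[m]:i\in A_j\}.
\]
\item A user is identified with the set $S\subseteq[m]$ of secrets that it requests, and it can access the nodes in $A_S$. The family $\cS$ of users is arbitrary. In \cite{CALK23}, it consists of all $t$-subsets of $[m]$.
\item There is no communication among the nodes or among the users.
\end{itemize}

\begin{definition}\label{def:dssp}
A distributed secret sharing protocol (DSSP) consists of the following, all over finite alphabets.
\begin{itemize}
\item An encoder, possibly randomized, that maps the secrets to node contents $Y_1,\ldots,Y_n$.
\item For $j\in[m]$ and $i\in A_j$, a share $X_{j,i}$, which is a function of $Y_i$.
\item For $j\in[m]$, a decoder that estimates $W_j$ from $(X_{j,i})_{i\in A_j}$.
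\item For $S\in\cS$ and $i\in A_S$, an answer $Z_{S,i}$, which is a function of $Y_i$ and determines the shares $X_{j,i}$, $j\in S\cap B_i$.
\end{itemize}
\end{definition}

User $S$ downloads $Z_{S,i}$ from node $i$. Shares may have any sizes and may be correlated within and across nodes, and a node may compress the requested shares jointly. The dealer may use private randomness, as in \cite{KMM21,WLK23}. Taking $X_{j,i}=Z_{S,i}=Y_i$ gives the model with unlimited downloads.

\begin{definition}\label{def:ach}
A triple $(R,c,d)$ of nonnegative rates $R_j$, node sizes $c_i$ and downloads $d_{S,i}$ is achievable if there is a sequence of DSSPs, with a scale $K\to\infty$, such that the alphabets of the secrets, contents and answers satisfy
\[
\log|\mathcal W_j|=KR_j+o(K),\qquad
\log|\mathcal Y_i|\le Kc_i+o(K),\qquad
\log|\mathcal Z_{S,i}|\le Kd_{S,i}+o(K),
\]
the error probability of every decoder tends to zero, and
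\begin{equation}\label{eq:weak}
I(W_j;Y_{A_S})=o(K)\qquad\text{for all }S\in\cS,\ j\notin S.
\end{equation}
\end{definition}

The weak secrecy condition \eqref{eq:weak} involves everything that a user can access, whether or not it is downloaded. Allowing small error and leakage only strengthens our converse, since our protocols have neither.

\begin{definition}
The storage overhead (for $R\ne0$) and the communication complexity of a triple are
\[
SO\triangleq\frac{c([n])}{R([m])},\qquad C\triangleq\sum_{S\in\cS}\sum_{i\in A_S}d_{S,i}.
\]
\end{definition}

\subsection{Polymatroids}
A \emph{polymatroid} on $[m]$ is a nondecreasing real set function $\rho$ with $\rho(\emptyset)=0$ that is submodular, meaning that $\rho(T\cup T')+\rho(T\cap T')\le\rho(T)+\rho(T')$. Joint entropies and conditional joint entropies are polymatroids, and so are pointwise limits of polymatroids. Let
\[
P(\rho)=\{x\in\mathbb R_{\ge0}^m: x(T)\le\rho(T)\text{ for all }T\subseteq[m]\}.
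\]
A \emph{base} of $\rho$ is a vector $x\in P(\rho)$ with $x([m])=\rho([m])$. We use two classical facts \cite{Edm70}, \cite[Ch.~44]{Sch03}.
\begin{itemize}
\item[(F1)] For every $v\in P(\rho)$ there is a base $x$ of $\rho$ with $x\ge v$.
\item[(F2)] For polymatroids $\rho_1,\ldots,\rho_n$, we have $P(\rho_1+\cdots+\rho_n)=P(\rho_1)+\cdots+P(\rho_n)$.
\end{itemize}

\section{DSSP with Optimal Storage and Download}\label{sec:dssp}
We first derive a necessary condition for achievability and then give a protocol that meets it. The condition is the existence of the following object.

\begin{definition}\label{def:layout}
A layout for $(R,c,d)$ is a family of real numbers $\ell^i_{jk}\ge0$, indexed by $i\in[n]$ and $j,k\in B_i$, such that
\begin{align}
\ell^i_{jk}&\le\ell^i_{kk} &&(i\in[n],\ j,k\in B_i),\tag{L1}\label{L1}\\
\sum_{k\in B_i}\ell^i_{kk}&\le c_i &&(i\in[n]),\tag{L2}\label{L2}\\
\sum_{i\in A_j}\ell^i_{jj}&\ge R_j &&(j\in[m]),\tag{L3}\label{L3}\\
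\sum_{i\in A_j\setminus A_S}\ \sum_{k\in B_i}\ell^i_{jk}&\ge R_j &&(S\in\cS,\ j\notin S),\tag{L4}\label{L4}\\
\sum_{k\in B_i}\ \max_{j\in S\cap B_i}\ell^i_{jk}&\le d_{S,i} &&(S\in\cS,\ i\in A_S).\tag{L5}\label{L5}
\end{align}
\end{definition}

Here node $i$ is cut into segments, one for each secret $k\in B_i$, and segment $k$ has length $\ell^i_{kk}$. The share of secret $j$ takes the prefix of length $\ell^i_{jk}$ from segment $k$. Condition \eqref{L3} gives each secret enough room of its own, and \eqref{L4} keeps enough of its shares away from each unintended user. In \eqref{L5}, a user pays only for the longest prefix that it needs from each segment.

\subsection{Necessary conditions on the shares}
Our first lemma replaces an arbitrary polymatroid by a system of prefixes. It refines a lemma of Abo Khamis, Kolaitis, Ngo and Suciu \cite{AKNS20}, by which every polymatroid lies above a coverage function that agrees with it on the singletons and on the whole set. The matroid analogue is the rank-preserving reduction to a partition matroid; see \cite{BSY19}. We also need to preserve a prescribed base, and we obtain a form with only $m^2$ parameters. The proof uses the nesting of minimizers of parametric submodular functions, a standard tool \cite{Top78,Fuj09}.

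\begin{lemma}\label{lem:prefix}
Let $\rho$ be a polymatroid on $[m]$ and let $x$ be a base of $\rho$. There are numbers $\ell_{jk}$, $j,k\in[m]$, with $0\le\ell_{jk}\le\ell_{kk}=x_k$, such that
\begin{equation}\label{eq:prefix}
\sum_{k=1}^m\max_{j\in S}\ell_{jk}\le\rho(S)
\end{equation}
for every nonempty $S\subseteq[m]$, with equality when $|S|=1$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, put
\[
f_\theta(T)=\rho(T)-\theta x(T),\qquad \phi_S(\theta)=\min_{T\supseteq S}f_\theta(T),
\]
and let $T_S(\theta)$ be a minimizer of largest cardinality. We claim that
\begin{equation}\label{eq:nested}
T_S(\theta)\subseteq T_{S'}(\theta')\qquad\text{whenever }S\subseteq S'\text{ and }\theta\le\theta'.
\end{equation}
Write $T=T_S(\theta)$ and $T'=T_{S'}(\theta')$. Then
\[
f_{\theta'}(T\cup T')-f_{\theta'}(T')
\overset{(a)}{\le} f_{\theta'}(T)-f_{\theta'}(T\cap T')
\overset{(b)}{\le} f_{\theta}(T)-f_{\theta}(T\cap T')
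\overset{(c)}{\le}0,
\]
where $(a)$ is submodularity, $(b)$ holds because $(\theta'-\theta)\,x(T\setminus T')\ge0$, and $(c)$ holds because $T\cap T'\supseteq S$. So $T\cup T'$ is also a minimizer for $(S',\theta')$. By the choice of $T'$, it equals $T'$. This proves \eqref{eq:nested}.

We have $\phi_S(0)=\rho(S)$ because $\rho$ is nondecreasing, and $\phi_S(1)=0$ because $x$ is a base. The function $\phi_S$ is continuous and piecewise affine. For a fixed $\theta$, the affine function $\eta\mapsto f_\eta(T_S(\theta))$ lies above $\phi_S$ and touches it at $\theta$. Hence $\phi_S'(\theta)=-x(T_S(\theta))$ at all but finitely many $\theta$, and
\begin{equation}\label{eq:integral}
\rho(S)=\int_0^1x(T_S(\theta))\,d\theta=\sum_{k=1}^m x_k\,|I_{S,k}|,
\qquad I_{S,k}\triangleq\{\theta\in[0,1]:k\in T_S(\theta)\}.
\end{equation}
By \eqref{eq:nested}, $I_{S,k}$ is an interval, possibly empty, and $|I_{S,k}|$ denotes its length.

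Define $\ell_{jk}=x_k|I_{\{j\},k}|$. Then $0\le\ell_{jk}\le x_k$, and $\ell_{kk}=x_k$ because $I_{\{k\},k}=[0,1]$. For $j\in S$, \eqref{eq:nested} gives $I_{\{j\},k}\subseteq I_{S,k}$, so $\max_{j\in S}\ell_{jk}\le x_k|I_{S,k}|$, with equality when $|S|=1$. Summing over $k$ and using \eqref{eq:integral} completes the proof.
\end{proof}

\begin{lemma}\label{lem:layout}
Let $(R,c,d)$ be nonnegative. Suppose that $\rho_1,\ldots,\rho_n$ are polymatroids on $[m]$ with $\rho_i(\{j\})=0$ for $j\notin B_i$, and that
\begin{align}
&\rho_i([m])\le c_i\quad(i\in[n]),\qquad \rho_i(S)\le d_{S,i}\quad(S\in\cS,\ i\in A_S),\label{P1}\\
&R(T)\le\sum_{i=1}^n\rho_i(T)\quad(T\subseteq[m]),\label{P2}\\
&R_j\le\sum_{i\in A_j\setminus A_S}\rho_i(\{j\})\quad(S\in\cS,\ j\notin S).\label{P3}
\end{align}
Then $(R,c,d)$ has a layout.
\end{lemma}

\begin{proof}
By \eqref{P2}, $R\in P(\rho_1+\cdots+\rho_n)$. By (F2) and (F1), there are bases $x^i$ of $\rho_i$ with $R\le x^1+\cdots+x^n$. Apply Lemma~\ref{lem:prefix} to each pair $(\rho_i,x^i)$ to obtain numbers $\ell^i_{jk}$. If $k\notin B_i$, then $x^i_k\le\rho_i(\{k\})=0$, so $\ell^i_{jk}=0$ for all $j$. We keep the numbers with $j,k\in B_i$.

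Condition \eqref{L1} is part of Lemma~\ref{lem:prefix}. Condition \eqref{L2} holds because $\sum_k\ell^i_{kk}=\rho_i([m])\le c_i$, and \eqref{L3} holds because $\sum_{i\in A_j}\ell^i_{jj}=\sum_{i=1}^nx^i_j\ge R_j$. The equality case of \eqref{eq:prefix} gives $\sum_k\ell^i_{jk}=\rho_i(\{j\})$, so \eqref{P3} implies \eqref{L4}. Finally, \eqref{eq:prefix} and \eqref{P1} imply \eqref{L5}.
\end{proof}

We now apply the cut-set and set-difference arguments of \cite{KMM21,WLK23} to the shares in place of the node contents.

\begin{lemma}\label{lem:converse}
Every achievable triple has a layout.
\end{lemma}

\begin{proof}
Take a sequence of DSSPs as in Definition~\ref{def:ach}, and write $X_{T,i}=(X_{j,i})_{j\in T\cap B_i}$. The functions $T\mapsto H(X_{T,i})/K$ are polymatroids bounded by $c_i+o(1)$. Along a subsequence, they converge for all $i$ to polymatroids $\rho_i$, with $\rho_i(\{j\})=0$ for $j\notin B_i$. Since $X_{[m],i}$ is a function of $Y_i$ and $X_{S,i}$ is a function of $Z_{S,i}$, \eqref{P1} holds.

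By Fano's inequality, the entropy of $W_T$ given all shares of the secrets in $T$ is $o(K)$. For $U\subseteq[n]$, the shares on the nodes in $U$ are functions of $Y_U$. Therefore
\[
H(W_T\mid Y_U)\le\sum_{i\in A_T\setminus U}H(X_{T,i})+o(K).
\]
For $U=\emptyset$, the left side is $KR(T)+o(K)$, which gives \eqref{P2}. For $T=\{j\}$ and $U=A_S$ with $j\notin S$, the left side is $KR_j+o(K)$ by \eqref{eq:weak}, which gives \eqref{P3}. Lemma~\ref{lem:layout} now applies.
\end{proof}

\subsection{DSSP from a layout}
Fix a layout and a positive integer $N$. Put $h_j=\lfloor NR_j\rfloor$ and $L^i_{jk}=\lceil N\ell^i_{jk}\rceil$. Define the set $E$ of all storage positions and the set $E_j$ of positions read for secret $j$ by
\begin{align*}
E&=\{(i,k,p): i\in[n],\ k\in B_i,\ p\in[L^i_{kk}]\},\\
E_j&=\{(i,k,p): i\in A_j,\ k\in B_i,\ p\in[L^i_{jk}]\}.
\end{align*}
Position $(i,k,p)$ lies on node $i$. By \eqref{L1}, $E_j\subseteq E$. By \eqref{L3}, we can choose a set $O_j\subseteq E_j$ of $h_j$ positions of the form $(i,j,p)$. The sets $O_1,\ldots,O_m$ are pairwise disjoint. Let $Q\ge\max\{3,|E|\}$ be a prime power, and let $W_j$ be uniform on $\F_Q^{h_j}$.

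Following \cite{WLK23}, we make the stored symbols independent and design the decoders first. The scaling of Vandermonde columns below is in the spirit of \cite[Lemma~1]{KMM21}, and the encoder is coset coding \cite{OW84}.

\begin{lemma}\label{lem:matrix}
There are matrices $G_j$ over $\F_Q$, with $h_j$ rows and with columns indexed by $E$, such that
\begin{itemize}
\item[(i)] the columns of $G_j$ outside $E_j$ are zero;
\item[(ii)] any $h_j$ columns of $G_j$ inside $E_j$ are linearly independent;
\item[(iii)] the matrix $G$ obtained by stacking $G_1,\ldots,G_m$ has full row rank.
\end{itemize}
\end{lemma}

\begin{proof}
Choose distinct elements $\gamma_e\in\F_Q$, $e\in E$, and take a variable $\xi_e$ for each $e\in O=\bigcup_jO_j$. For $e\in E_j$, let column $e$ of $G_j$ be $(1,\gamma_e,\ldots,\gamma_e^{h_j-1})^{\mathsf T}$, multiplied by $\xi_e$ if $e\in O_j$. Set the other columns to zero. Then (i) and (ii) hold for all nonzero values of the $\xi_e$.

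The columns of $G$ indexed by $O$ form a square matrix. Each $\xi_e$ occurs in only one column, so the determinant has degree at most one in each variable. Up to sign, its coefficient of $\prod_{e\in O}\xi_e$ is the product of the Vandermonde determinants on $O_1,\ldots,O_m$, which is nonzero. A nonzero polynomial of degree at most one in each variable cannot vanish on a grid with at least two values per coordinate. As $Q\ge3$, some nonzero values of the $\xi_e$ give (iii).
\end{proof}

\begin{algorithm}[H]
\caption{DSSP from a layout}\label{alg}
\begin{enumerate}
\item[(a)] \textbf{(Encoding)} The dealer draws $y\in\F_Q^E$ uniformly from the solutions of $G_jy=W_j$, $j\in[m]$. Node $i$ stores the coordinates of $y$ at its positions.
\item[(b)] \textbf{(Download)} The share $X_{j,i}$ consists of the coordinates in $E_j$ on node $i$. User $S$ reads the first $\max_{j\in S\cap B_i}L^i_{jk}$ symbols of segment $k$ on node $i$, for all $i\in A_S$ and $k\in B_i$.
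\item[(c)] \textbf{(Decoding)} For each $j\in S$, the user computes $G_jy$ from the coordinates in $E_j$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:ach}
Algorithm~\ref{alg} is a DSSP with zero error and with $I(W_j;Y_{A_S})=0$ for all $S\in\cS$ and $j\notin S$. As $N\to\infty$, these protocols achieve $(R,c,d)$.
\end{lemma}

\begin{proof}
By (iii), the system in step (a) has the same positive number of solutions for every value of the secrets. The secrets are jointly uniform, so $y$ is uniform on $\F_Q^E$. Decoding is correct by (i).

Let $S\in\cS$ and $j\notin S$. By \eqref{L4}, at least $h_j$ positions of $E_j$ lie on nodes outside $A_S$. Let $M$ consist of exactly $h_j$ of them. Given $y_{E\setminus M}$, the vector $y_M$ is uniform, and by (ii) the map $y_M\mapsto G_jy$ is a bijection onto $\F_Q^{h_j}$. Thus $W_j$ is independent of $y_{E\setminus M}$, and hence of $Y_{A_S}$.

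By \eqref{L2} and \eqref{L5}, node $i$ stores at most $Nc_i+m$ symbols and sends at most $Nd_{S,i}+m$ symbols to user $S$. So Definition~\ref{def:ach} holds with $K=N\log Q$.
\end{proof}

\section{Capacity Region with Download Constraints}\label{sec:capacity}
We can now state the main result.

\begin{theorem}\label{thm:main}
For every storage structure and every family $\cS$ of users, a nonnegative triple $(R,c,d)$ is achievable under weak secrecy, in the sense of Definitions~\ref{def:dssp} and~\ref{def:ach}, if and only if \eqref{L1}--\eqref{L5} have a nonnegative solution. Every such triple is achieved by linear DSSPs with zero error and zero leakage in which the nodes only forward stored symbols.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:converse}, and the rest is Lemma~\ref{lem:ach}.
\end{proof}

\begin{remark}\label{rem:lp}
Replacing each maximum in \eqref{L5} by an auxiliary variable gives a linear system of size polynomial in $n$, $m$ and $|\cS|$. In particular, the region is a polyhedral cone. A rational achievable triple has a rational layout, so for a suitable $N$ no rounding occurs in Algorithm~\ref{alg}. If also $SO=1$, then $G$ is square and the dealer needs no randomness.
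\end{remark}

\begin{corollary}\label{cor:old}
If $d_{S,i}\ge c_i$ for all $S\in\cS$ and $i\in A_S$, then $(R,c,d)$ is achievable if and only if
\[
R_j\le c(A_j\setminus A_S)\quad(S\in\cS,\ j\notin S),\qquad R(T)\le c(A_T)\quad(T\subseteq[m]).
\]
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{L1}, \eqref{L2} and \eqref{L4}, and the second from \eqref{L2} and \eqref{L3}. Conversely, apply Lemma~\ref{lem:layout} with $\rho_i(T)=c_i$ if $T$ meets $B_i$, and $\rho_i(T)=0$ otherwise.
\end{proof}

For unit nodes and all $t$-subsets as users, this is \eqref{eq:old}, that is, \cite[Theorem~1]{CALK23}. For $t=1$, it is the theorem of \cite{KMM21}.

In Definition~\ref{def:dssp}, all users who request a secret decode it from the same shares. We next remove this requirement.

\begin{definition}\label{def:free}
A DSSP with free answers is defined as in Definition~\ref{def:dssp}, except that $Z_{S,i}$ may be any function of $Y_i$, and user $S$ estimates $W_S$ directly from $(Z_{S,i})_{i\in A_S}$. Achievability is as in Definition~\ref{def:ach}, where the error probabilities of these estimates must also tend to zero.
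\end{definition}

The shares now serve only to ensure that $W_j$ can be recovered from $Y_{A_j}$. Every DSSP is a DSSP with free answers. If $\cS$ consists of all singletons, the two models are equivalent, since we may take $X_{j,i}=Z_{\{j\},i}$. For general $\cS$, free answers can help only through dependence between the nodes.

\begin{theorem}\label{thm:free}
Suppose that $(R,c,d)$ is achieved by DSSPs with free answers that satisfy
\begin{equation}\label{eq:tc}
\sum_{i=1}^nH(Y_i)-H(Y_{[n]})\le K\sigma+o(K).
\end{equation}
Put $R'_j=\max\{0,R_j-\sigma|A_j|\}$. Then $(R',c,d)$ has a layout. Condition \eqref{eq:tc} always holds with $\sigma=c([n])-R([m])$. In particular, a triple with $SO=1$ is achievable with free answers if and only if it has a layout.
\end{theorem}

\begin{proof}
The functions $T\mapsto H(W_T\mid Y_{-i})/K$ are polymatroids bounded by $R([m])+o(1)$. Let $\rho_i$ be their limits along a subsequence on which they all converge. If $j\notin B_i$, then $Y_{-i}$ includes $Y_{A_j}$, so $\rho_i(\{j\})=0$ by Fano's inequality. Fano's inequality also gives
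\[
H(W_{[m]}\mid Y_{-i})\le H(Y_i)+o(K),\qquad H(W_S\mid Y_{-i})\le H(Z_{S,i})+o(K),
\]
where the second bound uses that $Y_{-i}$ determines the answers of all other nodes. Hence \eqref{P1} holds.

For every $V\subseteq[n]\setminus\{i\}$,
\begin{align*}
I(W_T;Y_i\mid Y_V)&\le I(W_T,Y_{-i};Y_i)\\
&=I(Y_{-i};Y_i)+I(W_T;Y_i\mid Y_{-i})\\
&\le K\sigma+H(W_T\mid Y_{-i})+o(K),
\end{align*}
because $I(Y_{-i};Y_i)$ is at most the left side of \eqref{eq:tc}. For $U\subseteq[n]$, we have $H(W_T\mid Y_{U\cup A_T})=o(K)$. The chain rule over the nodes of $A_T\setminus U$ therefore gives
\[
H(W_T\mid Y_U)\le\sum_{i\in A_T\setminus U}H(W_T\mid Y_{-i})+K\sigma\sum_{j\in T}|A_j|+o(K).
\]
Taking $T=\{j\}$ and $U=A_S$ with $j\notin S$ yields \eqref{P3} for $R'$. Taking $U=\emptyset$ yields \eqref{P2} for $R'$ and every $T$ on which $R'$ is positive. The other cases of \eqref{P2} follow because each $\rho_i$ is nondecreasing. Lemma~\ref{lem:layout} gives the layout.

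Finally, $H(Y_{[n]})\ge I(W_{[m]};Y_{[n]})=KR([m])+o(K)$ and $\sum_iH(Y_i)\le Kc([n])+o(K)$. So \eqref{eq:tc} holds with $\sigma=c([n])-R([m])$. When $SO=1$, this is zero and $R'=R$. The reverse implication is Lemma~\ref{lem:ach}.
\end{proof}

\begin{remark}
The two models can differ when $SO>1$. Let $A_1=\{1,2\}$, $A_2=\{3\}$, $A_3=\{4\}$ and $R=(1,0,0)$, with all pairs as users. Store $W_1$ on both nodes $1$ and $2$. With free answers, user $\{1,2\}$ can read only node $1$, and user $\{1,3\}$ only node $2$. For these downloads, \eqref{L5} forces $\ell^1_{11}=\ell^2_{11}=0$, contrary to \eqref{L3}. We do not characterize the region with free answers for general $\cS$ and $SO>1$.
\end{remark}

\section{Optimal Communication Complexity}\label{sec:cc}
By Theorem~\ref{thm:main}, the least communication complexity for a given storage structure, rates $R$ and node sizes $c$ is
\begin{equation}\label{eq:lp}
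\min\ \sum_{S\in\cS}\sum_{i\in A_S}\sum_{k\in B_i}\max_{j\in S\cap B_i}\ell^i_{jk}
\qquad\text{subject to }\ell\ge0\text{ and \eqref{L1}--\eqref{L4}}.
\end{equation}
In this section, $a_{j,i}=\sum_{k\in B_i}\ell^i_{jk}$ denotes the size of a share. By \eqref{L1} and \eqref{L2}, $a_{j,i}\le\sum_{k\in B_i}\ell^i_{kk}\le c_i$.

\begin{remark}
Storage and communication cannot always be minimized together. Take four secrets of rate $1$, one user per secret, and
\[
A_1=\{1,2\},\quad A_2=\{3,4\},\quad A_3=\{1,3,5\},\quad A_4=\{2,4,6\}.
\]
By \eqref{L4}, all four shares of secrets $1$ and $2$ have size at least $1$, so $c_1,\ldots,c_4\ge1$. Also $a_{3,1}+a_{3,5}\ge1$ and $a_{3,3}+a_{3,5}\ge1$. Thus user $3$ downloads at least $\max\{1,2-c_5\}$, and likewise user $4$ downloads at least $\max\{1,2-c_6\}$. Hence
\[
c([6])\ge4,\qquad C\ge\max\{6,\,12-c([6])\}.
\]
To attain $(c([6]),C)=(4,8)$, assign unit segments on nodes $1,2,3,4$ to secrets $1,4,3,2$, respectively, and let each secret read both of its nonempty nodes. To attain $(6,6)$, assign unit segments on nodes $1,\ldots,6$ to secrets $1,1,2,2,3,4$, and let each secret read only its own segments. By convexity, the displayed trade-off is exact.
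\end{remark}

For the following structures there is no such trade-off at equal rates, and \eqref{eq:lp} has a closed form.

\begin{definition}\label{def:regular}
A storage structure is $(r,\Delta,\lambda)$-regular if $|A_j|=r$ for all $j$, $|B_i|=\Delta\ge2$ for all $i$, any two storage sets share at most $\lambda$ nodes, and every $\lambda$-subset of a storage set lies in a second storage set.
\end{definition}

Counting incidences gives $n\Delta=mr$. Let $\cS$ consist of all $t$-subsets of $[m]$. The number of users who request at least one of $s$ given secrets is
\[
g(s)=\binom mt-\binom{m-s}{t}.
\]
We have $g(0)=0$, and the increments $g(s+1)-g(s)=\binom{m-s-1}{t-1}$ are nonnegative and nonincreasing. Put
\[
\beta=\frac{g(\Delta)-g(1)}{\Delta-1},\qquad\alpha=g(1)-\beta.
\]
Then $\alpha,\beta\ge0$, and by concavity
\begin{equation}\label{eq:chord}
g(s)\ge\alpha+\beta s\qquad(1\le s\le\Delta),
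\end{equation}
with equality at $s=1$ and $s=\Delta$.

\begin{theorem}\label{thm:regular}
Consider an $(r,\Delta,\lambda)$-regular structure with all $t$-subsets as users, where $1\le t<m$ and $\mu\triangleq r-t\lambda\ge1$. Let every secret have rate $R_0>0$, and put $\kappa=\max\{m/n,\,1/\mu\}$. Every achievable triple satisfies $c([n])\ge n\kappa R_0$ and
\begin{equation}\label{eq:closed}
C\ge C^*\triangleq\Big(\alpha n\kappa+\beta\,\frac{mr}{\mu}\Big)R_0.
\end{equation}
Both bounds are attained together, with $c_i=\kappa R_0$ for every $i$. If $m\mu\ge n$, then this triple has $SO=1$, and $C^*=m(\alpha+\beta r/\mu)R_0$ is also the minimum over DSSPs with free answers and $SO=1$.
\end{theorem}

\begin{proof}
Take a layout for an achievable triple. Let $\Sigma=\sum_i\sum_{k\in B_i}\ell^i_{kk}$ be the total length of the segments, and let $\Lambda=\sum_j\sum_{i\in A_j}a_{j,i}$ be the total size of the shares.

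Let $M\subseteq A_j$ with $|M|=\mu$. Split $A_j\setminus M$ into $t$ sets of size $\lambda$. Each lies in the storage set of a secret other than $j$. Since $t<m$, these secrets lie in a $t$-set $S$ with $j\notin S$. Then $A_j\setminus A_S\subseteq M$, so \eqref{L4} gives $\sum_{i\in M}a_{j,i}\ge R_0$. Averaging over $M$ and summing over $j$, we get
\begin{equation}\label{eq:Lambda}
\Lambda\ge mrR_0/\mu.
\end{equation}
By \eqref{L3}, $\Sigma\ge mR_0$. By \eqref{L1}, $\Sigma\ge\Lambda/\Delta\ge nR_0/\mu$. Together with \eqref{L2}, this gives
\begin{equation}\label{eq:Sigma}
c([n])\ge\Sigma\ge n\kappa R_0.
\end{equation}

Fix $i$ and $k\in B_i$. For real $p$ with $0\le p<\ell^i_{kk}$, let $s(p)$ be the number of $j\in B_i$ with $\ell^i_{jk}>p$. Then $1\le s(p)\le\Delta$, and \eqref{eq:chord} gives
\begin{equation}\label{eq:layer}
\sum_{S:\,i\in A_S}\max_{j\in S\cap B_i}\ell^i_{jk}
=\int_0^{\ell^i_{kk}}g(s(p))\,dp
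\ge\alpha\,\ell^i_{kk}+\beta\sum_{j\in B_i}\ell^i_{jk}.
\end{equation}
Summing over $i$ and $k$ and using \eqref{L5}, we obtain $C\ge\alpha\Sigma+\beta\Lambda$. Now \eqref{eq:Lambda} and \eqref{eq:Sigma} give \eqref{eq:closed}.

To attain the bounds, set
\[
\ell^i_{kk}=u\triangleq\frac{\kappa R_0}{\Delta},\qquad
\ell^i_{jk}=v\triangleq\frac{R_0/\mu-u}{\Delta-1}\quad(j\ne k).
\]
Here $u=R_0\max\{1/r,\,1/(\mu\Delta)\}$, so $u\le R_0/\mu\le\Delta u$. Hence $0\le v\le u$, which gives \eqref{L1}. Condition \eqref{L2} holds with $c_i=\kappa R_0$, and \eqref{L3} holds because $ru\ge R_0$. Every share has size $R_0/\mu$, and $|A_j\setminus A_S|\ge\mu$ for $j\notin S$, so \eqref{L4} holds. Define $d$ by equality in \eqref{L5}. For this layout, \eqref{eq:Lambda} and \eqref{eq:Sigma} are equalities. So is \eqref{eq:layer}, because $s(p)\in\{1,\Delta\}$. Thus $C=C^*$.

If $m\mu\ge n$, then $n\kappa=m$, and the last assertion follows from Theorem~\ref{thm:free}.
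\end{proof}

\section{Comparison for Constructions of Disjunct Matrices}\label{sec:compare}
We apply Theorem~\ref{thm:regular} to three of the constructions considered in \cite{CALK23}.

\subsubsection{Kautz--Singleton \cite{KS64} and sparse disjunct \cite{IKO20} structures}
Fix $r$ points of $\F_q$, where $1\le\lambda<r\le q$. The nodes are the $n=rq$ pairs formed by one of these points and a value in $\F_q$. The storage sets are the graphs of the $m=q^{\lambda+1}$ polynomials of degree at most $\lambda$. Two such polynomials agree in at most $\lambda$ points, and any prescribed values at $\lambda$ points are taken by exactly $q$ of them. So the structure is $(r,q^\lambda,\lambda)$-regular, and $m\ge n$. The Kautz--Singleton structure has $r=q$, and the sparse disjunct structure has $r=\lambda t+1$.

\subsubsection{Steiner systems}
Let the storage sets be the blocks of a Steiner system on $n$ points, with block size $r$, in which every $(\lambda+1)$-set lies in exactly one block. Assume $1\le\lambda<r<n$. All points have the same degree, and two blocks share at most $\lambda$ points. A $\lambda$-subset of a block, together with a point outside that block, lies in a second block. So the structure is regular, and $m\ge n$ by Fisher's inequality.

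In all these cases, whenever $t\lambda<r$, the value $C^*$ is attained with storage overhead one and equal node sizes. Let $R_0=1$. Fetching one full-size share per secret from each node of its storage set costs
\[
C_0=\binom{m-1}{t-1}rm,
\]
which is the value tabulated in \cite{CALK23} for the Kautz--Singleton and sparse disjunct structures. Since $\alpha+\beta=\binom{m-1}{t-1}$ and $r\ge\mu$, Theorem~\ref{thm:regular} gives
\begin{equation}\label{eq:gain}
C^*\le\frac{C_0}{\mu}=t\binom mt\frac r\mu.
\end{equation}
Table~\ref{tab} lists some values. It also lists $\sum_S|A_S|=ng(\Delta)$, the lower bound of \cite{CALK23} for tight protocols, which download a whole symbol from each accessible node. In the first three rows, this value cannot be reached by any DSSP of Definition~\ref{def:dssp}. In the last two rows, splitting the secrets brings the cost well below it.

\begin{table}[h]
\centering
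\caption{Communication complexity for $t=2$, in units of the secret size.}\label{tab}
\begin{tabular}{|l|r|r|r|r|r|r|}
\hline
Storage structure & $n$ & $m$ & $\mu$ & $C_0$ & $\sum_S|A_S|$ & Optimum $C^*$\\
\hline
Steiner, $r=3$, $\lambda=1$ & 9 & 12 & 1 & 396 & 342 & 348\\
Sparse disjunct, $q=5$, $\lambda=1$ & 15 & 25 & 1 & 1800 & 1650 & 1675\\
Kautz--Singleton, $q=5$, $\lambda=2$ & 25 & 125 & 1 & 77500 & 70000 & 71250\\
Kautz--Singleton, $q=4$, $\lambda=1$ & 16 & 16 & 2 & 960 & 864 & 448\\
Kautz--Singleton, $q=8$, $\lambda=2$ & 64 & 512 & 4 & 2093056 & 1964032 & 506880\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:asym}
A user must download at least the size of its $t$ secrets. Hence, at unit rates, $C\ge t\binom mt$ for every storage structure, even with free answers. For the Kautz--Singleton structure, $r/\mu=1/(1-t\lambda/q)$. So by \eqref{eq:gain}, when $q$ is a prime power, $n=q^2$, $m=q^{\lambda+1}$ and $t\lambda=o(q)$, the optimal communication complexity over all storage structures is $(1+o(1))\,t\binom mt$.
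\end{remark}

\end{document}
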